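# Reinforcement Learning in Dynamic Treatment Regimes at the Optimal Exponential Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regime (DTR) selects each of $K$ successive treatments from the patient's entire record so far. With $A$ treatments and $B$ states per stage there are $(AB)^K$ records, and existing general guarantees for online learning require at least that many episodes. We show that, for fixed $A,B\ge2$ and fixed accuracy $\epsilon<1/2$, the minimax number of episodes is $\max\{A,B\}^{K+o(K)}$ as $K\to\infty$. No assumption is made on the dynamics. For binary treatments and states, this replaces $4^K$ by $2^{K+o(K)}$. The worst-case exponent is unchanged if the learner knows the confounded observational distribution exactly, whereas every trial with fixed randomization needs order $(AB)^K$ episodes. Our result also contradicts, for large $K$, the published regret lower bound for DTRs. It is asymptotic, and the constants are very large.

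## 1 Introduction

A patient with a chronic condition is treated many times, and each decision may depend on all earlier treatments and responses. Dynamic treatment regimes [12] formalize such decisions. They are usually learned from sequentially randomized trials [13], since unobserved confounders may bias the records of routine care.

Consider a regime in which, at each of $K$ visits, the patient is classified as a responder or a non-responder and receives one of two therapies. There are $|\boldsymbol{\mathcal S}|=2^K$ response sequences and $|\boldsymbol{\mathcal X}|=2^K$ treatment sequences. A learner may have to try every treatment sequence, because only one of them may work. It may also have to see most response sequences, because each may call for a different final therapy. Must it see their $4^K$ combinations?

The literature suggests that it must. Zhang and Bareinboim [17] gave an algorithm, UC-DTR, with regret $\tilde O(K\sqrt{|\boldsymbol{\mathcal S}||\boldsymbol{\mathcal X}|T})$ after $T$ episodes. This bound is informative only once $T$ exceeds $|\boldsymbol{\mathcal S}||\boldsymbol{\mathcal X}|$. They stated a nearly matching lower bound, and therefore sought savings from observational data [17] and from causal diagrams [18].

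The same problem arises in tree-structured MDPs [15], in extensive-form games [1, 5], and with adversarial transitions [16]. The minimax guarantees of [1, 5] are again linear in the size of the tree. The matching lower bounds in [5] use trees in which only the actions branch, so they do not settle our question. Sparse sampling and its successors [9, 8] avoid enumerating states, but they need a simulator that can restart from any history. In linear contextual bandits, the optimal value can be estimated from fewer samples than a good policy requires [10]. Our goal is to learn the policy itself, from complete episodes and without structural assumptions.

We show that at fixed accuracy the sample complexity has the exponential rate of the *sum* $|\boldsymbol{\mathcal S}|+|\boldsymbol{\mathcal X}|$. The reason is that a substantially better policy must improve outcomes for a substantial share of its patients. Sampling can therefore detect it without visiting most records. The difficulty is that sampling errs at every stage, and these errors accumulate over $K$ stages.

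Our contributions are as follows, for fixed per-stage domains and fixed accuracy. (1) We give an algorithm, ML-DTR, that learns a near-optimal policy from $(|\boldsymbol{\mathcal S}|+|\boldsymbol{\mathcal X}|)^{1+o(1)}$ episodes as $K\to\infty$. (2) We determine the exponential rate of $T$ at which minimax regret becomes sublinear. (3) We show that confounded observations cannot improve this rate in the worst case, and that fixed randomization cannot attain it.

### 1.1 Preliminaries

Following [17], a DTR is a structural causal model over $S_1,X_1,\dots,S_K,X_K,Y$. Each variable is an arbitrary function of the earlier ones and of an unobserved $U$. Each treatment $X_k$ has $A$ values, each state $S_k$ has $B$ values, and $Y\in[0,1]$. We write $\Lambda=\max\{A,B\}$. Logarithms are natural.

In each episode, $U$ is drawn afresh and the learner assigns the treatments using the observed history. The law of the next state, or of $Y$, given the history does not depend on the learner's policy [17, Eq. (1)]. We write $V_\pi=E_\pi[Y]$ and $V^*=\max_\pi V_\pi$. The *observational distribution* is the law of the variables when the model's own mechanisms choose the treatments.

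An *$(A,b)$-tree* of depth $d$ has the following form. At each internal node $u$, one of $A$ actions $x$ is chosen. Then one of the $b$ children belonging to $x$ is drawn from $P(\cdot\mid u,x)$. Leaves carry rewards in $[0,1]$.

A policy on a tree assigns an action to every internal node. A node is *consistent* with $\pi$ if the actions on its path are those of $\pi$. Let $P(v\mid u)$ be the product of the transition probabilities from $u$ to a descendant $v$. For a function $z$ on the nodes at a given depth below $u$, and a policy $\pi$ started at $u$, put
$$\pi[z]=\sum_{v\text{ consistent with }\pi}P(v\mid u)\,z(v).$$
The optimal value from $u$ is $V^*(u)$. A DTR is an $(A,B)$-tree of depth $K+1$, after we insert an ineffective action before $S_1$ and a constant state after $X_K$.

## 2 Optimizing Dynamic Treatment Regimes over Long Horizons

**Definition 1 (Sample complexity).** Let $n_\epsilon(K)$ be the least $n$ for which some algorithm, after $n$ episodes, returns $\hat\pi$ with $E[V^*-V_{\hat\pi}]\le\epsilon$ in every DTR. Define $n^{\rm obs}_\epsilon(K)$ in the same way for algorithms that are also given the observational distribution.

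**Theorem 1.** *Fix $A,B\ge2$ and $\epsilon\in(0,1/2)$. Then*
$$\lim_{K\to\infty}\frac{\log n_\epsilon(K)}{K}=\lim_{K\to\infty}\frac{\log n^{\rm obs}_\epsilon(K)}{K}=\log\max\{A,B\}.$$

Let $R_K^*(T)$ denote the minimax expected regret over $T$ episodes.

**Corollary 1.** *Fix $A,B\ge2$ and $\kappa>1$, and let $T=\lceil\kappa^K\rceil$. If $\kappa>\Lambda$, then $R_K^*(T)/T\to0$ as $K\to\infty$. If $\kappa<\Lambda$, then $\liminf_K R_K^*(T)/T\ge1/2$.*

Theorem 3 of [17] asserts regret at least $0.05\sqrt{|\boldsymbol{\mathcal S}||\boldsymbol{\mathcal X}|T}$ whenever $T\ge|\boldsymbol{\mathcal S}||\boldsymbol{\mathcal X}|$. Taking $\kappa=AB$ shows that this is false for large $K$. Its proof assigns a separate $|\boldsymbol{\mathcal X}|$-armed bandit to every complete state sequence. In general no policy can play the best arm of each, because early treatments precede later states. The upper bound for UC-DTR is unaffected.

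### 2.1 From Episodes to Probes

Running one policy for about $B^K$ episodes gives information on nearly all the histories it produces. We idealize this operation.

**Definition 2.** A *probe* submits a policy $\pi$. It returns $P(\cdot\mid u,\pi(u))$ at every consistent internal node and the reward at every consistent leaf. A tree is *$\beta$-diffuse* if $P(v\mid u)\le\beta A^{-i}$ whenever $v$ lies $i$ steps below $u$.

Reading a whole tree takes $A^d$ probes. Our main technical result is that subexponentially many suffice to optimize a diffuse tree.

**Theorem 2.** *Fix $A,b\ge2$, $\beta\ge1$ and $\epsilon,\lambda>0$. For all sufficiently large $d$, there is a randomized algorithm that makes at most $e^{\lambda d}$ probes of any $\beta$-diffuse $(A,b)$-tree of depth $d$ and returns a policy with expected suboptimality at most $\epsilon$.*

A DTR need not be diffuse. The learner can make it so by splitting likely histories with private coins, a sequential version of a device from distribution testing [4].

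**Lemma 1.** *Fix $\alpha\in(0,1/2]$, $\epsilon\in(0,1)$ and $\lambda>0$, and let $d=K+1$. Theorem 2, with $b=2\Lambda$ and $\beta=\alpha^{-2}$, implies that for large $K$,*
$$n_{7\epsilon}(K)\le d^{O(1)}e^{\lambda d}\big((1+\alpha)\Lambda\big)^d.$$

### 2.2 The ML-DTR Algorithm

ML-DTR (multilevel DTR) attaches to nodes procedures of increasing *level* and cost. It runs cheap procedures at many nodes and expensive ones at few, in the spirit of multilevel Monte Carlo [7] and nested search [2]. Every output is *certified*: the procedure can name a policy whose value from that node is at least the output. All random numbers are drawn independently in advance, so repeating a procedure repeats its output.

**Parallel execution.** Let $\sigma$ be a policy for the first $D$ steps below $u$. Suppose each node $D$ steps below $u$ has a procedure that uses at most $n\ge1$ probes. Then $n$ probes suffice to run the procedures at *all* nodes consistent with $\sigma$: the $i$-th probe follows $\sigma$ and then each procedure's $i$-th probe. The $A^D$ fixed action sequences cover all nodes. Hence $A^Dn$ probes run all the procedures and reveal all transitions above them.

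**Selecting policies.** Let $\Sigma$ be a set with at most $N$ elements. Round $m=0,1,\dots$ has scores $s_m(\sigma)$ and a weight $w_m\in[0,\rho]$. Starting from the uniform distribution $Q_0$, define
$$B_m(\sigma)=Q_m\{\sigma':s_m(\sigma')<s_m(\sigma)\}^q,\qquad Q_{m+1}(\sigma)\propto Q_m(\sigma)\Big(1+\frac{w_mB_m(\sigma)}\rho\Big).\tag{1}$$
Thus $B_m(\sigma)$ is the probability that $\sigma$ strictly outscores $q$ independent draws from $Q_m$. The next lemma combines multiplicative weights [6] with the symmetry argument behind stable lotteries [3].

**Lemma 2.** *If $\sum_mw_m\le1$, then $\sum_mw_mB_m(\sigma)\le2\rho\log N+2/q$ for every $\sigma$.*

**Refining a block.** The *block* at $u$ consists of the next $J$ steps, and its *exits* are the nodes $J$ steps below $u$. It has at most $N=A^{(Ab)^J}$ policies. Suppose that level $m$ at an exit $v$ returns certified numbers $0\le z_{-1}(v)\le\dots\le z_m(v)\le1$. For a parameter $p\in(0,1]$, define
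$$F_m=\max_\sigma\sigma[z_m],\qquad y_m=(F_m-F_{-1})^p .$$
Call a level $m\ge0$ *small* if $y_m-y_{m-1}\le\rho$, and *large* otherwise. There are at most $1/\rho$ large levels. We apply (1) with $s_m(\sigma)=\sigma[z_m]$, with $w_m=y_m-y_{m-1}$ at small levels, and with $w_m=0$ at large levels.

> **Algorithm 1: Refine$(u,m)$**, with parameters $J,q,r,\rho,p$
>
> 1. Run level $m-1$ at all exits, and compute $Q_m$.
> 2. Independently draw $q$ block policies from $Q_m$ and $r$ block policies uniformly.
> 3. Run level $m$ at every exit consistent with a drawn policy. Set $\tilde z=z_m$ at these exits and $\tilde z=z_{m-1}$ at the others.
> 4. Return $\max_\sigma\sigma[\tilde z]$.

The output is certified, and
$$F_{m-1}\le \mathrm{Refine}(u,m)\le F_m,\qquad \mathrm{Refine}(u,m)\ge\sigma[z_m]\ \text{ for every drawn }\sigma.\tag{2}$$
Step 1 also determines $\mathrm{Refine}(u,m')$ for every $m'<m$, without further probes.

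**Recovering part of an improvement.** Iterating Refine with a very small $p$ recovers a fixed amount of any substantial improvement. The essential point is that this amount does not decay with the depth.

**Lemma 3.** *Fix $A,b\ge2$, $\beta\ge1$, $\mu\in(0,1)$ and $\lambda>0$. There are $c>0$ and $D_0$ with the following property. Take a $\beta$-diffuse $(A,b)$-tree of depth $D\ge D_0$ with known transitions, unknown rewards $Z$, and known lower bounds $L$, where $0\le L\le Z\le1$. A randomized algorithm, Recover, makes at most $e^{\lambda D}$ probes. It returns the optimal value $G$ of the tree whose leaves carry $Z$ where revealed and $L$ elsewhere. For every fixed policy $\pi$ with $\pi[Z-L]\ge\mu$,*
$$\Pr\big(G\ge\pi[L]+c\big)\ge1-2^{-D}.$$

**Parameters.** Fix $\gamma\le1/2$ with $1/\gamma$ an integer. Choose the following constants in order. None depends on the depth of the tree.

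- Let $q=4/\gamma$, and choose $J$ with $\log(q+2)\le\gamma J$.
- Let $N=A^{(Ab)^J}$, $\rho=\gamma/(4\log N)$ and $\mu=\gamma\rho$.
- Take $c,D_0$ from Lemma 3, with this $\mu$ and with rate $\lambda=(\gamma/2)\log A$.
- Let $C=2+\lceil2/(c\gamma)\rceil$ and $j=\lfloor2/c\rfloor+1$.
- Choose a multiple $\ell_1\ge D_0$ of $2/\gamma$ with $\sum_{\ell\ge\ell_1}\ell2^{-\ell}\le\gamma\mu$. Put $\ell_{i+1}=(2C/\gamma)\ell_i$ for $i<j$.

Divide the tree into blocks of $J$ steps. A node has *height* $h$ if it lies $h$ blocks above the leaves. Put $V_m=0$ for $m<0$. At a leaf, let $V_m$ be the reward for all $m\ge0$.

> **Algorithm 2: ML-DTR$(u,m)$**, for height $h\ge1$ and level $m\ge0$
>
> 1. Run Refine$(u,m)$ with $z=V$, $p=1$ and $r=0$.
> 2. For every $\ell\in\{\ell_1,\dots,\ell_j\}$ with $\ell\le h$, and every $0\le m'\le m$:
>    - Run level $m'-\ell$ at all nodes $\ell$ blocks below $u$.
>    - Run Recover on these $\ell$ blocks with $L=V_{m'-\ell}$ and $Z=V_{m'-\gamma\ell/2}$. Answer its probes by parallel execution.
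> 3. For $0\le m'\le m$, let $V_{m'}(u)$ be the largest output of Refine or Recover at levels up to $m'$. Return these numbers.

Each call to Recover has its own random numbers, attached to $(u,\ell,m')$.

### 2.3 Theoretical Analysis

Each block costs only a factor $q+2$, while each level costs a factor $A^J$.

**Lemma 4.** *At height $h$ and level $m\ge0$, ML-DTR makes at most $(q+2)^hA^{J(m+\ell_j)}$ probes.*

By (2), the value at height $h$ is exact at level $h$. Reaching that level costs as much as reading the tree. The next lemma shows that nearly all of the value is certified far earlier.

**Lemma 5.** *If $u_0$ is the root of a $\beta$-diffuse tree of height $H$, then*
$$\sum_{m\ge0}E\big[V^*(u_0)-V_m(u_0)\big]\le5\gamma H+\ell_j.$$

To see why, regard the increments of $m\mapsto V_m(u)$ as mass placed on the levels. Passing up one block delays any piece of mass by at most one level. By Lemma 2, little mass is delayed at small levels. By Lemma 3, a concentrated mass that is delayed persistently must leave a fixed amount behind at each scale $\ell_i$. This cannot happen at all $j$ scales, since the total mass is at most one.

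All proofs are in Appendix I.

## 3 Learning from Confounded Observations

We now show that the exponent is optimal even with unlimited observational data, and that adaptive experimentation is needed to attain it. The arguments are elementary. The bound of order $A^K$ is the familiar search for one rewarding action sequence (see, e.g., [11]).

**Theorem 3.** *Let $A,B\ge2$ and $K\ge1$. Consider any algorithm that knows the observational distribution and returns $\hat\pi$ after $n$ episodes. There is a DTR with binary $Y$ and uniform observational distribution in which*
$$E[V^*-V_{\hat\pi}]\ge(1-A^{-K})\Big(\frac12-\frac{n+1}{\Lambda^K}\Big).$$
*If all episodes use one stochastic policy fixed in advance, there is such a DTR in which*
$$E[V^*-V_{\hat\pi}]\ge(1-A^{-K})\Big(\frac12-\frac{nA}{(AB)^K}\Big).$$

When $A=B$, an adaptive trial therefore needs only the square root of the worst-case sample size of a conventional one, up to a subexponential factor.

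## 4 Conclusion

For fixed per-stage domains and fixed accuracy, we determined the exponential rate at which the cost of learning an arbitrary DTR grows with the horizon. The rate is set by the larger of the numbers of state sequences and treatment sequences. In the worst case, confounded observations do not change it, while adaptive assignment does.

ML-DTR is not a practical trial design, because its guarantee applies only at extremely long horizons. We have not determined the size of the $o(K)$ term, or the rate when $\epsilon$ decreases exponentially with $K$.

## Appendix I. Proofs

### Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Among $q+1$ independent draws, at most one strictly outscores all the others. Hence $\sum_\sigma Q_m(\sigma)B_m(\sigma)\le1/(q+1)$.

Run (1) without normalization, starting from unit weights. Round $m$ multiplies the total weight by at most $e^{w_m/(\rho q)}$, so the total never exceeds $Ne^{1/(\rho q)}$. Since $1+t\ge e^{t/2}$ on $[0,1]$, the weight of $\sigma$ is at least $\exp\big(\sum_mw_mB_m(\sigma)/(2\rho)\big)$. Taking logarithms proves the claim. ∎

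Diffuseness is used only in the next lemma.

**Lemma 6.** *Consider a $\beta$-diffuse block at $u$ of length $J'\le J$, and a set $\mathcal E$ of exits consistent with one policy. Put $P(\mathcal E)=\sum_{v\in\mathcal E}P(v\mid u)$. A uniformly random block policy is consistent with some exit in $\mathcal E$ with probability at least $P(\mathcal E)/((J+1)A\beta)$.*

*Proof.* Let $W$ be $A^{J'}$ times the sum of $P(v\mid u)$ over those $v\in\mathcal E$ that are consistent with the random policy. Then $EW=P(\mathcal E)$.

If two exits in $\mathcal E$ have their deepest common ancestor at depth $i$, both are consistent with probability at most $A^{-2J'+i+1}$. This includes equal exits, for which $i=J'$. Let $v_i$ be the ancestor of $v$ at depth $i$. The exits in $\mathcal E$ below $v_i$ have total probability at most $P(v_i\mid u)\le\beta A^{-i}$. Therefore
$$EW^2\le\sum_{v\in\mathcal E}P(v\mid u)\sum_{i=0}^{J'}A^{i+1}P(v_i\mid u)\le(J+1)A\beta\,P(\mathcal E).$$
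Now use $\Pr(W>0)\ge(EW)^2/EW^2$. ∎

*Proof of Lemma 3.* The parameters in this proof are separate from those of ML-DTR.

**The algorithm.** Choose $\eta\in(0,1)$ with $12\eta\log A\le\lambda\mu/3$. Let $q=\lceil4/\eta\rceil$ and $r=\lceil(J+1)A\beta/\eta^2\rceil$, where $J$ is large enough that $\log(1+q+r)\le\lambda J/3$. Set
$$N=A^{(Ab)^J},\qquad\rho=\frac{\eta}{4\log N},\qquad p=\frac{\eta\rho}{J\log b}<1,\qquad c=2^{-1/p}\mu .$$
Divide the tree into $H=\lceil D/J\rceil$ layers of blocks of length at most $J$. Put $I=\lceil12\eta H/\mu\rceil$.

Let $z_{-1}(u)$ be the optimal value from $u$ under the rewards $L$. It requires no probes, and it equals $F_{-1}$. For $m\ge0$, let $z_m=Z$ at leaves and $z_m(u)=\mathrm{Refine}(u,m)$ elsewhere. By (2), these sequences are nondecreasing.

One *run* computes $z_{I-1}$ at the root. Recover makes $D$ independent runs. Each output is the value of a policy under rewards that use $Z$ only at revealed leaves and $L$ otherwise. It is therefore at most $G$.

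**Cost.** The numbers $n(h,m)=(1+q+r)^hA^{J(m+1)}$ satisfy
$$A^Jn(h-1,m-1)+(q+r)\,n(h-1,m)=n(h,m).$$
They therefore bound the cost at height $h$ and level $m$. The total cost is at most
$$D(1+q+r)^HA^{JI}\le De^{2\lambda D/3+O(1)},$$
which is at most $e^{\lambda D}$ for large $D$.

**A potential.** Fix $\pi$. For each node $u$ on a block boundary that is consistent with $\pi$, let $\theta(u)=\pi[L]$ and $g(u)=\pi[Z-L]$, both computed from $u$. Put
$$x_m(u)=z_m(u)-\theta(u)\ge0,\qquad\varphi(g,x)=\min\{g,\,g^{1-p}x^p\},\qquad\varphi_m(u)=\varphi\big(g(u),x_m(u)\big).$$
The function $\varphi$ is jointly concave and nondecreasing in $x$. Write $\bar\varphi_m=\pi[\varphi_m]$ for the average over the exits of the block at $u$. By Jensen's inequality,
$$\bar\varphi_m\le\varphi\big(g(u),\,\pi[z_m]-\theta(u)\big).\tag{3}$$

Condition on the random numbers strictly below $u$. This fixes all scores and weights at $u$. We claim that
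$$\sum_{m=0}^{I-1}\big(\bar\varphi_m-E\varphi_m(u)\big)\le3\eta.\tag{4}$$
By (2) and (3), $\varphi_m(u)\ge\bar\varphi_{m-1}$. So the sum in (4) is at most $g(u)$, by telescoping. We may therefore assume $g(u)\ge\eta$.

*Small levels.* By (2) and (3), $\bar\varphi_m\le\varphi_m(u)$ unless $\pi$ strictly outscores the $q$ draws from $Q_m$. In every case,
$$\bar\varphi_m-\varphi_m(u)\le(F_m-\theta(u))^p-(F_{m-1}-\theta(u))^p\le y_m-y_{m-1}.$$
The first inequality uses $g(u)\le1$. The second uses $\theta(u)\le F_{-1}$ and the concavity of $t^p$. By Lemma 2, the small levels contribute at most $2\rho\log N+2/q\le\eta$ to (4).

*Large levels.* On the exits consistent with $\pi$, define the probability distribution $\nu(v)=P(v\mid u)g(v)/g(u)$. We consider only exits in its support. Put
$$f_m=\varphi_m/g,\qquad a_m(v)=\nu(v)^pf_m(v),\qquad a^-=\max_va_{m-1}(v).$$
If level $m$ is run at $v$ in Step 3 of Refine, then
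$$x_m(u)\ge P(v\mid u)\,x_m(v)\ge g(u)\,\nu(v)f_m(v)^{1/p},$$
because the other exits contribute nonnegative amounts. Hence $f_m(u)\ge a_m(v)$. Level $m-1$ is run at every exit, so likewise $f_m(u)\ge a^-$.

Every set $\mathcal E$ of these exits has $P(\mathcal E)\ge\eta\,\nu(\mathcal E)$. By Lemma 6, at least one of the $r$ uniform policies is consistent with an exit in $\mathcal E$ with probability at least
$$1-e^{-\nu(\mathcal E)/\eta}\ge(1-e^{-1/\eta})\,\nu(\mathcal E)\ge(1-\eta)\,\nu(\mathcal E).$$
Apply this to $\mathcal E=\{v:a_m(v)>t\}$ and integrate over $t>a^-$. We obtain
$$Ef_m(u)\ge a^-+(1-\eta)E_\nu(a_m-a^-)_+\ge\eta\,E_\nu a_{m-1}+(1-\eta)\,E_\nu a_m .$$
For every level $i$,
$$E_\nu(f_i-a_i)\le E_\nu(1-\nu^p)\le p\,E_\nu\log(1/\nu)\le pJ\log b=\eta\rho .$$
Since $\bar\varphi_i=g(u)E_\nu f_i$, it follows that
$$\bar\varphi_m-E\varphi_m(u)\le\eta(\bar\varphi_m-\bar\varphi_{m-1})+\eta\rho.$$
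The increments of $\bar\varphi_m$ are nonnegative and sum to at most one, and there are at most $1/\rho$ large levels. These levels therefore contribute at most $2\eta$. This proves (4).

**Conclusion.** At leaves, $\varphi_m=g$ for all $m\ge0$. Sum (4) over the $H$ layers, averaging over nodes under $\pi$. At the root this gives
$$\sum_{m=0}^{I-1}E(g-\varphi_m)\le3\eta H.$$
The terms are nonnegative and nonincreasing in $m$, so $E(g-\varphi_{I-1})\le\mu/4$.

If $g\ge\mu$, Markov's inequality gives $\varphi_{I-1}\ge g/2$ with probability at least $1/2$. On this event, $x_{I-1}\ge2^{-1/p}g\ge c$. The probability that all $D$ runs fail is at most $2^{-D}$. ∎

### Proofs of Lemmas 4 and 5, and Theorem 2

We return to the parameters of ML-DTR.

*Proof of Lemma 4.* Let $n(h,m)=(q+2)^hA^{J(m+\ell_j)}$, which is at least one for $m\ge-\ell_j$. We use induction on $h$. The case $h=0$ is immediate.

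Step 1 costs at most
$$A^Jn(h-1,m-1)+q\,n(h-1,m)=(q+1)\,n(h-1,m).$$
In Step 2, the pair $(\ell,m')$ costs at most
$$A^{J\ell}\,n(h-\ell,m'-\ell)+A^{J\gamma\ell/2}\,n(h-\ell,m'-\gamma\ell/2)=2\,n(h-\ell,m').$$
Summing the geometric series in $m'\le m$ and $\ell\ge\ell_1\ge4$ gives at most $8(q+2)^{-3}n(h-1,m)\le n(h-1,m)$. The total is at most $n(h,m)$. ∎

*Proof of Lemma 5.* Fix a policy $\pi^*$ that is optimal from every node. Write $\bar V_m^{\ell}(u)=\pi^*[V_m]$, where the average is over nodes $\ell$ blocks below $u$. Certification gives $V_m(u)\le V^*(u)$. By (2) and induction, equality holds once $m$ reaches the height of $u$.

**Step 1: A coupling.** Fix all random numbers of the algorithm. For integers $m\ge-1$, define distribution functions
$$\Phi_u(m)=1-V^*(u)+V_m(u),\qquad\bar\Phi_u(m)=1-V^*(u)+\bar V^1_m(u).$$
The second is the $\pi^*$-average of the first over the exits. By (2), $\Phi_u(m+1)\ge\bar\Phi_u(m)$. Also $\Phi_u(-1)=\bar\Phi_u(-1)$.

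We construct a Markov chain $(u_k,\tau_k)$, $0\le k\le H$, starting from the root with $\tau_0\sim\Phi_{u_0}$. Given $(u_k,\tau_k)$, draw $\tau_{k+1}$ from its conditional law under the quantile coupling of $\Phi_{u_k}$ and $\bar\Phi_{u_k}$. Then draw $u_{k+1}$ among the exits $v$ consistent with $\pi^*$, with probability proportional to $P(v\mid u_k)$ times the mass of $\Phi_v$ at $\tau_{k+1}$. Write $\mathbf P$ for the law of this chain.

By induction, the nodes $u_k$ follow the trajectory law of $\pi^*$, whatever the algorithm's random numbers are. Also, $\tau_k$ has conditional distribution function $\Phi_{u_k}$ given $u_k$. A node determines its ancestors, so for $m\ge-1$,
$$\mathbf P(\tau_{k+\ell}\le m\mid u_k=u)=1-V^*(u)+\bar V_m^\ell(u).\tag{5}$$
The quantile coupling gives $\tau_k-\tau_{k+1}\le1$, and
$$\mathbf P(\tau_k=m+1,\ \tau_{k+1}=m\mid u_k=u)=\big(\bar V_m^1(u)-V_m(u)\big)_+.\tag{6}$$
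Either all the $\tau_k$ equal $-1$, or they are all nonnegative and $\tau_H=0$. Consequently,
$$\sum_{m\ge0}E[V^*(u_0)-V_m(u_0)]=E[\tau_0-\tau_H].\tag{7}$$
Here and below, $E$ averages over both the algorithm and the chain.

**Step 2: Two pathwise counts.** Call $k<H$ *persistent* if
$$\tau_k-\tau_{k+\ell}\ge\gamma\ell\quad\text{for all }1\le\ell\le H-k.$$
Then
$$\tau_0-\tau_H\le\gamma H+\#\{\text{persistent }k\}.\tag{8}$$
This is Pliss's argument [14]. The sequence $M_k=\max_{i\ge k}(\tau_i+\gamma i)$ satisfies $M_k-M_{k+1}\le1$, and this difference is positive only if $k$ is persistent. Summing over $k$ gives (8).

Call $k$ *rebounding* if $\tau_{k+\ell}-\tau_k\ge(C-2)\ell$ for some $\ell\ge1$. Then
$$\#\{\text{rebounding }k\}\le H/(C-2).\tag{9}$$
Indeed, repeatedly take the first uncovered rebounding index $k$ and cover its interval $[k,k+\ell)$. These intervals are disjoint, and $\tau$ rises by at least $C-2$ times their total length across them. The sum of all upward steps of $\tau$ is at most $H$, because its downward steps sum to at most $H$ and $\tau_H\le\tau_0$. This proves (9).

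It remains to bound the expected number of persistent indices. A persistent $k$ has $\tau_k=m+1$ and $\tau_{k+1}=m$ for some $m\ge0$.

**Step 3: Small levels and light nodes.** The quantity in (6) is at most $F_m-F_{m-1}$. It vanishes unless $\pi^*$ strictly outscores the $q$ draws at $(u,m)$. The scores and weights at $u$ depend only on random numbers strictly below $u$. By Lemma 2, the expected sum of (6) over small levels is at most $2\rho\log N+2/q=\gamma$. So persistent indices for which $m$ is small contribute at most $\gamma H$ in expectation.

Call a node $u$, lying $k$ blocks below the root, *heavy* if for some integer $t$,
$$\mathbf P(k\text{ is persistent and }\tau_k=t\mid u_k=u)\ge\mu.\tag{10}$$
At any other node, the large levels contribute at most $\mu/\rho=\gamma$. Thus
$$E\,\#\{\text{persistent }k\}\le2\gamma H+E\,\#\{k:u_k\text{ is heavy}\}.\tag{11}$$

**Step 4: Three rare kinds of node.** Call $u$ *shallow* if its height is less than $\ell_j$. At most $\ell_j$ of the $u_k$ are shallow.

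Call $u$ *unstable* if $\mathbf P(k\text{ is rebounding}\mid u_k=u)>c/2$. By (9) and Markov's inequality, the expected number of unstable $u_k$ is at most $2H/(c(C-2))\le\gamma H$.

Call a non-shallow $u$ *unlucky* if, for some $\ell\in\{\ell_1,\dots,\ell_j\}$ and some $m\ge0$,
$$\bar V^\ell_{m-\gamma\ell/2}(u)-\bar V^\ell_{m-\ell}(u)\ge\mu\qquad\text{but}\qquad V_m(u)<\bar V^\ell_{m-\ell}(u)+c.\tag{12}$$
Condition on the random numbers strictly below $u$. For fixed $\ell$, the differences in the first inequality are nonnegative and sum over $m$ to at most $\ell$. So at most $\ell/\mu$ values of $m$ satisfy it. For each of them, Lemma 3 bounds the probability of the second inequality by $2^{-J\ell}$. Hence $u$ is unlucky with probability at most $\sum_{\ell\ge\ell_1}(\ell/\mu)2^{-\ell}\le\gamma$. The expected number of unlucky $u_k$ is at most $\gamma H$.

**Step 5: Every heavy node is shallow, unstable or unlucky.** Suppose that $u$ satisfies (10) and is none of these. Fix $\ell\in\{\ell_1,\dots,\ell_j\}$ and put $m=t-\gamma\ell/2$.

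On the event in (10), we have $\tau_{k+\ell}\ge0$ and
$$m-\ell<t-\ell\le\tau_{k+\ell}\le t-\gamma\ell=m-\gamma\ell/2.$$
In particular $m\ge0$, and (5) gives the first inequality in (12). Since $u$ is not unlucky,
$$V_m(u)\ge\bar V^\ell_{m-\ell}(u)+c.\tag{13}$$
We also have
$$V_{t-C\ell}(u)-\bar V^\ell_{m-\ell}(u)\le c/2.\tag{14}$$
This is trivial if $t-C\ell<0$. Otherwise $m-\ell\ge t-2\ell\ge0$. By (5), the left side of (14) then equals
$$\mathbf P(\tau_k\le t-C\ell\mid u_k=u)-\mathbf P(\tau_{k+\ell}\le m-\ell\mid u_k=u).$$
This is at most $\mathbf P(\tau_{k+\ell}-\tau_k\ge(C-2)\ell\mid u_k=u)$, which is at most $c/2$ because $u$ is not unstable.

Combining (13) and (14), for each $i\le j$,
$$V_{t-\gamma\ell_i/2}(u)-V_{t-C\ell_i}(u)\ge c/2.$$
Since $\gamma\ell_{i+1}/2=C\ell_i$, the left sides telescope, and their sum is at most one. But $jc/2>1$, a contradiction.

The expected number of heavy $u_k$ is therefore at most $2\gamma H+\ell_j$. Together with (7), (8) and (11), this proves the lemma. ∎

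*Proof of Theorem 2.* First let $d=JH$, with $\gamma H\ge\ell_j$. Run ML-DTR at level $M=\lceil6\gamma H/\epsilon\rceil$ and return the certifying policy. The terms in Lemma 5 are nonincreasing in $m$, so its expected suboptimality is at most $\epsilon$. By Lemma 4, the logarithm of the number of probes is at most
$$\gamma\,(1+6\epsilon^{-1}\log A)\,d+O(1).$$
Choose $\gamma$ so that the coefficient of $d$ is less than $\lambda$.

For general $d$, run this procedure at all nodes of depth $d\bmod J$, and optimize the steps above them using the certified values. The loss is at most the $\pi^*$-average of the losses at those nodes. The cost increases by a factor of at most $A^J$. ∎

### Proof of Lemma 1

View the DTR as an $(A,B)$-tree $\mathcal T$ of depth $d$. We define three auxiliary trees and then simulate probes of the last one.

**Estimation.** Attach an infinite i.i.d. list of next states to each node–action pair, and an infinite i.i.d. list of outcomes to each leaf. Episodes consume these lists in order, which gives the correct law of interaction. Put
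$$\zeta=\epsilon/(Bd^2),\qquad n_0=\big\lceil\zeta^{-2}\log\big(6(AB)^d/\epsilon\big)\big\rceil=\Theta(d^5).$$
Let $\hat{\mathcal T}$ be the tree whose transitions and rewards are the averages of the first $n_0$ entries of each list. It is defined whether or not the learner sees these entries, and it is independent of the learner's random numbers.

There are at most $3(AB)^d$ estimated quantities. By Hoeffding's inequality, all are within $\zeta$ of the truth with probability at least $1-\epsilon$. On this event, the values of any randomized policy in $\mathcal T$ and $\hat{\mathcal T}$ differ by at most $dB\zeta/2+\zeta\le\epsilon$.

**Splitting.** We build a tree whose nodes are copies of nodes of $\hat{\mathcal T}$. Each carries a number $\omega\in[\alpha^2,1]$, with $\omega=1$ at the root. Consider a node with number $\omega$, an action, and a next state of estimated probability $\hat p>0$. Create $i=\lceil\omega\Lambda\hat p\rceil$ copies of that child. Give each copy probability $\hat p/i$ and number
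$$\omega'=\max\{\alpha^2,\ \omega\Lambda\hat p/i\}.$$
The copy index is private randomness of the learner. So a policy on the split tree is a randomized policy on $\hat{\mathcal T}$ with the same value, and the optimal values of the two trees agree.

Each action has at most $\omega\Lambda+B\le2\Lambda$ children. Each edge has probability at most $\omega'/(\omega\Lambda)$. Hence every path of $k$ edges has probability at most $\alpha^{-2}\Lambda^{-k}$.

Summing over the children of one action gives
$$\sum(\omega'+\alpha)\le(\omega\Lambda+B\alpha^2)+\alpha(\omega\Lambda+B)\le(1+\alpha)\Lambda\,(\omega+\alpha).$$
Here we used that the lower limit $\alpha^2$ can be active only when $i=1$. It follows that every policy has at most
$$W=(d+1)(1+\alpha)^{d+1}\Lambda^d/\alpha$$
consistent nodes.

**Pruning.** Add children of probability zero so that every action has $2\Lambda$ children. Call a node *faint* if its probability from the root is less than $\epsilon/W$, or if its last state has estimated transition probability less than $\epsilon/(Bd)$. Under any policy, the chance of meeting a faint node is at most $2\epsilon$.

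Replace the subtree at each first faint node on a path by one with uniform transitions and zero rewards. The resulting tree $\mathcal T^\circ$ is an $\alpha^{-2}$-diffuse $(A,2\Lambda)$-tree. Its optimal value is at least that of $\hat{\mathcal T}$ minus $2\epsilon$. Any policy on $\mathcal T^\circ$, continued arbitrarily after faint nodes, does at least as well in $\hat{\mathcal T}$.

**Simulating a probe.** Given a policy on $\mathcal T^\circ$, make sweeps $k=0,\dots,d$, each of $n_1=\lceil8Wn_0/\epsilon\rceil$ episodes. Before sweep $k$, the probe's answers at depths less than $k$ are known. The learner can therefore draw copy indices and follow the policy through the action at depth $k$. It acts arbitrarily afterwards, and also after a faint node or a state of estimated probability zero.

Call a consistent node of depth $k$ a *target* if its path contains no faint node. Only targets have unknown answers. Suppose all estimates obtained so far are accurate to within $\zeta$. On the path to a target, each true transition probability is then at least $1-1/d$ times its estimate. Each new episode thus reaches that target with probability at least
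$$(1-1/d)^d\,\epsilon/W\ge\epsilon/(4W).$$

Conditionally on the past, a Chernoff bound shows that the target receives $n_0$ visits except with probability $e^{-n_0/4}$. After these visits, the first $n_0$ entries of the corresponding list have been seen, so the answer at the target is known exactly. If a target receives too few visits, the learner stops and returns an arbitrary policy.

**Accounting.** Run the algorithm of Theorem 2 on $\mathcal T^\circ$. Then probe its output once more, so that the output can be implemented. The probability that a sweep fails while all previous estimates are accurate is at most $(e^{\lambda d}+1)We^{-n_0/4}$, which is at most $\epsilon$ for large $d$. Unless a sweep fails, the run coincides with one that has exact probe access to $\mathcal T^\circ$.

Optimization costs at most $\epsilon$ in expected value, and pruning costs at most $2\epsilon$. The two comparisons between $\mathcal T$ and $\hat{\mathcal T}$ cost at most $2\epsilon$, as do the two failure events. The expected suboptimality is therefore at most $7\epsilon$. The number of episodes is at most
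$$(e^{\lambda d}+1)(d+1)\,n_1=d^{O(1)}e^{\lambda d}\big((1+\alpha)\Lambda\big)^d.\qquad∎$$

### Proofs of Theorems 3 and 1, and Corollary 1

*Proof of Theorem 3.* Given a binary function $f(\bar s,\bar x)$ of the complete state and treatment sequences, define a DTR as follows. The variable $U$ consists of a uniform state sequence, a uniform treatment sequence $\bar x^0$ and a fair coin, all independent. States are read from $U$, and so are the treatments when there is no intervention. The outcome is the coin if $\bar x=\bar x^0$, and is $f(\bar s,\bar x)$ otherwise.

For every $f$, the observational distribution is uniform, and
$$V_\pi=\tfrac12A^{-K}+(1-A^{-K})\,E_\pi f.$$
We draw $f$ at random from one of three families. In each, some policy has $E_\pi f=1$. We may reveal $f(\bar s,\bar x)$ after every episode, since the learner can simulate $Y$ from it. We regard one execution of $\hat\pi$ as episode $n+1$.

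*Treatment sequences.* Let $f=1\{\bar x=\bar x^*\}$, with $\bar x^*$ uniform. Until its first success, the learner behaves as it would if $f$ were zero. Hence the expected value of $f$ in episode $n+1$ is at most $(n+1)/A^K$.

*State sequences.* Let $f=1\{x_K=\psi(\bar s)\}$, where the values of $\psi$ are independent and uniform. The state sequence of episode $n+1$ has appeared earlier with probability at most $n/B^K$. Otherwise $\psi(\bar s)$ is independent of the data. So the expected value of $f$ is at most $1/A+n/B^K$.

Using the first family if $A\ge B$ and the second otherwise proves the first inequality.

*Fixed randomization.* Let $f=1\{\bar x_{K-1}=\bar x^*_{K-1},\ x_K=\psi(\bar s)\}$, where $\bar x_{K-1}$ denotes the first $K-1$ treatments. Under a fixed policy, the states and treatments in the trial are independent of $(\bar x^*,\psi)$. So the state sequence of episode $n+1$ has appeared together with $\bar x^*_{K-1}$ with probability at most $n/(B^KA^{K-1})$. Otherwise $\psi(\bar s)$ is independent of the data. The expected value of $f$ is thus at most $1/A+nA/(AB)^K$, which proves the second inequality. ∎

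*Proof of Theorem 1.* Theorem 3 gives $n_\epsilon(K)\ge n_\epsilon^{\rm obs}(K)\ge(1/2-\epsilon-o(1))\Lambda^K$. Lemma 1, applied with $\epsilon/7$, gives
$$\limsup_{K\to\infty}\frac{\log n_\epsilon(K)}K\le\log\Lambda+\lambda+\log(1+\alpha).$$
Let $\lambda$ and $\alpha$ tend to zero. ∎

*Proof of Corollary 1.* Let $\kappa>\Lambda$ and $\epsilon\in(0,1/2)$. Explore for $n_\epsilon(K)=o(T)$ episodes and then use the returned policy. The expected regret is at most $o(T)+\epsilon T$, and $\epsilon$ is arbitrary.

Let $\kappa<\Lambda$. The distribution over DTRs used for the first inequality of Theorem 3 does not depend on $n$. Under it, every episode $t\le T$ has expected regret at least $(1-A^{-K})(1/2-T/\Lambda^K)$, which tends to $1/2$. ∎
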